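\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\head}[1]{\par\vspace{3mm}{\bf #1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf ISOMORPHIC AND COARSE CLASSIFICATION \\[2mm]
OF THE BANACH SPACES OF RANDOM VECTORS \\[2mm]
WITH EXPONENTIAL TAILS}

\vspace{5mm}
{\sc Abstract.}
\end{center}

We classify the spaces $B(\phi)$ of centered random vectors on $[0,1]$, for even multivariate Young functions $\phi$ that are quadratic in order near the origin and superlinear at infinity. Two such spaces are isomorphic, uniformly homeomorphic or coarsely equivalent exactly when their Young functions have the same indecomposable direct summands, up to equivalence and a linear change of variables, multiplicities being ignored. Jordan blocks, cross-ratios and indecomposable tuples of matrices all occur as invariants.

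\vspace{3mm}
{\it Key words and phrases:} Random vector, moment generating function, anisotropic Young function, Grand Lebesgue norm, linear transform, complemented subspace, Krull--Schmidt decomposition, uniform homeomorphism, coarse equivalence.

\vspace{3mm}
{\it Mathematics Subject Classification (2020):} primary 46E30; secondary 46B03, 46B80, 60E15.

\section{Introduction. Previous results.}

Our probability space is $[0,1]$ with Lebesgue measure $\PP$. Let $\phi:\R^d\to[0,\infty]$ be even, convex and lower semicontinuous, and suppose that
$$
c|\lambda|^2\le\phi(\lambda)\le C|\lambda|^2 \ \mbox{ near the origin},\qquad
\lim_{|\lambda|\to\infty}\phi(\lambda)/|\lambda|=\infty, \eqno(1.1)
$$
with positive constants $c,C$. The space $B(\phi)$ consists of the random vectors $\xi$ in $\R^d$ with finite norm
$$
\|\xi\|_{B(\phi)}=\inf\{\tau>0:\ \E e^{(\lambda,\xi)}\le e^{\phi(\tau\lambda)}\ \mbox{ for all }\lambda\in\R^d\}. \eqno(1.2)
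$$
The case $d=1$ is due to Kozachenko and Ostrovsky \cite{KO}. The vector spaces were studied by Ostrovsky and Sirota \cite{OS}, who considered their tails, moments and linear transforms; see also \cite{OS2}. Four further groups of results are relevant here.

\head{1.} The isomorphic theory of scalar rearrangement invariant spaces, including theorems on the uniqueness of their structure, was developed by Johnson, Maurey, Schechtman and Tzafriri \cite{JMST} and by Kalton \cite{K}. It rests on the lattice structure.

\head{2.} Young functions of several variables can produce new Banach spaces. The twisted sums of Kalton and Peck \cite{KP} are Orlicz sequence spaces over $\R^2$, see \cite{ACK}, and there are analogues of higher order \cite{Co}. Particular families of twisted sums were distinguished up to isomorphism already in \cite{KP}. Their unconditional structure is studied in \cite{JLS}, \cite{CK}.

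\head{3.} Chlebicka and Nayar \cite{CN} constructed a Young function on the plane which is not equivalent, in any linear coordinates, to a sum of functions of one variable. Their result concerns changes of variables and does not address abstract isomorphisms of the spaces.

\head{4.} Uniform homeomorphisms preserve the local structure of Banach spaces \cite{HM}, \cite{JMS}. They need not preserve the isomorphic type \cite{AL}, \cite{Ri}.

\vspace{3mm}
{\bf How much of the function $\phi$, and of the dimension $d$, is remembered by the Banach space $B(\phi)$?}
\vspace{3mm}

We answer this for the whole class (1.1). Up to equivalence and a linear change of variables, $\phi$ is a sum of functions of disjoint groups of variables, none of which splits further. Let $\Sigma(\phi)$ be the set of the types of these summands. Theorem 5.1 states that
$$
B(\phi)\mbox{ is isomorphic to }B(\psi)\iff\Sigma(\phi)=\Sigma(\psi),
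$$
and that the same condition characterizes uniform homeomorphism and coarse equivalence. It is deduced from Theorem 5.2: if a linear transform $\xi\mapsto T\xi$ factors through $B(\psi)$ by arbitrary coarse Lipschitz maps, then it factors through a finite power of $B(\psi)$ by constant matrices.

For scalar spaces the linear statement is a uniqueness theorem of the kind mentioned in item 1. Our subject is the multivariate case, where the invariant is much richer and where we know of no earlier classification.

Sections 2--4 contain the definitions and the preparatory facts on moments and matrices. The main results are stated in Section 5, and the factorization theorem is proved in Sections 6 and 7. In Section 8 we compute the invariant for several families. The last section contains remarks, one of which removes the assumption of superlinear growth.

\section{Notations. Definitions and restrictions.}

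All spaces are real, and $\simeq$ denotes linear isomorphism. We write $|\eta|_p$ for the $L_p$ norm, $A^*$ for the transpose of a matrix and $|A|$ for its Hilbert--Schmidt norm. The class of functions described in (1.1) is denoted by $\cY_d$. No smoothness is required, and the value $+\infty$ is allowed, so that bounded domains are included. Throughout,
$$
\phi\in\cY_d,\qquad\psi\in\cY_m,\qquad\chi\in\cY_l .
$$

\head{Definition 2.1.} The functions $\phi,\psi$ are {\it similar}, $\phi\sim\psi$, if $d=m$ and, for some invertible matrix $A$ and some $C>0$,
$$
\psi(\mu/C)\le\phi(A^*\mu)\le\psi(C\mu),\qquad\mu\in\R^m .
$$
The {\it direct sum} is $(\phi\oplus\psi)(\lambda,\mu)=\phi(\lambda)+\psi(\mu)$. A function is {\it indecomposable} if it is not similar to a direct sum of two functions of positive dimension.

\head{Definition 2.2.} By induction on $d$, we have $\phi\sim\theta_1\oplus\dots\oplus\theta_k$ with indecomposable $\theta_j$. We denote by $\Sigma(\phi)$ the set of similarity classes of the $\theta_j$. Lemma 4.3 shows that it does not depend on the decomposition.

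\head{Definition 2.3.} A map $f$ between Banach spaces is {\it coarse Lipschitz}, with constants $L,c$, if
$$
\|f(u)-f(v)\|\le L\|u-v\|+c\quad\mbox{for all }u,v.
$$
The space $X$ is a {\it coarse retract} of $Y$ if there are coarse Lipschitz maps $f:X\to Y$ and $g:Y\to X$ with $\sup_u\|g(f(u))-u\|<\infty$. If also $\sup_y\|f(g(y))-y\|<\infty$, the spaces are {\it coarsely equivalent}.

Subdividing segments, one sees that a uniformly continuous map on a Banach space is coarse Lipschitz. So uniformly homeomorphic spaces are coarsely equivalent.

\head{Remark 2.1.} Two forms of the defining inequality occur in \cite{OS}. The form (1.2) is used there for subgaussian vectors, linear transforms and tails. Definition 3.1 of that paper imposes it on all the vectors $\epsilon\otimes\xi=(\epsilon_j\xi_j)_j$, $\epsilon_j=\pm1$, at once. The second form is a special case of the first. Indeed, $\ln\E e^{(\lambda,\xi)}$ is convex and lower semicontinuous, so the second form defines $B(\tilde\phi)$, where
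$$
\tilde\phi=\Big(\min_\epsilon\phi(\epsilon\otimes\cdot)\Big)^{**}
=\Big(\max_\epsilon\phi^*(\epsilon\otimes\cdot)\Big)^{*}. \eqno(2.1)
$$
Here the star is the Young--Fenchel transform. It maps $\cY_d$ onto the finite even convex functions comparable with $|x|^2$ near the origin, and so $\tilde\phi\in\cY_d$.

\section{Moment norm. Banach structure.}

For $p\ge1$ put
$$
K_p=K_p(\phi)=\{\lambda:\ \phi(p\lambda)\le p\},\qquad
\|x\|_{\phi,p}=\max_{\lambda\in K_p}(\lambda,x).
$$
Each $K_p$ is a symmetric convex body. By convexity of $\phi$,
$$
K_q\subset K_p,\qquad pK_p\subset qK_q\qquad(1\le p\le q). \eqno(3.1)
$$
Superlinear growth means that
$$
\lim_{p\to\infty}\ \max_{|x|\le1}\|x\|_{\phi,p}=0. \eqno(3.2)
$$
Let $G(\phi)$ be the space of all random vectors, centered or not, with
$$
\|\xi\|_{G(\phi)}=\sup_{q\ge1}\ \sup_{\lambda\in K_q}|(\lambda,\xi)|_q<\infty. \eqno(3.3)
$$
It embeds continuously in $L_2$. By Fatou's lemma its norm is lower semicontinuous on $L_2$, and hence it is complete. Conditional expectations, and multiplications by scalar functions bounded by $1$, are contractions of $G(\phi)$.

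The first lemma is a vector form of the moment description in \cite{KO}.

\head{Lemma 3.1.} {\it $B(\phi)=\{\xi\in G(\phi):\ \E\xi=0\}$, with equivalent norms.}

\head{Proof.} Let $\|\xi\|_{B(\phi)}<1$. Jensen's inequality and (1.1) give $\E\xi=0$. For $\lambda\in K_p$, the inequality $|t|^p\le e^{p(|t|-1)}$ gives $\E|(\lambda,\xi)|^p\le2$. Thus $\|\xi\|_{G(\phi)}\le2$.

Conversely, let $\E\xi=0$ and $\|\xi\|_{G(\phi)}\le1$. If $\phi(\lambda)\le p$ and $p\ge1$, then $\lambda/q\in K_q$ for $q\ge p$, so $|(\lambda,\xi)|_k\le\max(k,p)$. Hence
$$
\E e^{|(\lambda,\xi)|/6}\le1+\sum_{k\ge1}\frac{p^k+k^k}{6^kk!}\le e^{p/6}+1\le e^p. \eqno(3.4)
$$
If $1\le\phi(\lambda)<\infty$, take $p=\phi(\lambda)$. If $\phi(\lambda)<1$, write $\lambda=t\mu$ with $\mu\in\partial K_1$ and $0\le t\le1$. From $e^{tu}\le1+tu+t^2e^{|u|}$ and (3.4) we get $\E e^{(\lambda,\xi)/6}\le1+et^2$. Also $t^2\le C\phi(\lambda)$, by (1.1) and convexity. In both cases
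$$
\ln\E e^{(\lambda,\xi)/6}\le C_1\phi(\lambda)\le\phi(C_1\lambda),
$$
with $C_1=C_1(\phi)\ge1$. $\Box$

\head{Lemma 3.2.} {\it Let $p\ge1$ and $\PP(S)\le e^{-p}$. If $\xi$ vanishes outside $S$, the supremum in (3.3) may be restricted to $q\ge p$. In particular, if $\PP(S)=e^{-p}$, then}
$$
e^{-1}\|x\|_{\phi,p}\le\|x1_S\|_{G(\phi)}\le\|x\|_{\phi,p},\qquad x\in\R^d. \eqno(3.5)
$$

\head{Proof.} If $q<p$ and $\lambda\in K_q$, then $\mu=q\lambda/p\in K_p$. By H\"older's inequality,
$$
|(\lambda,\xi)|_q\le(p/q)\,e^{1-p/q}\,|(\mu,\xi)|_p\le|(\mu,\xi)|_p .
$$
The upper bound in (3.5) now follows from (3.1), and the lower bound from the choice $q=p$. $\Box$

\head{Lemma 3.3.} {\it $B(\phi)\simeq G(\phi)\simeq G(\phi)\times G(\phi)\simeq G(\phi)\times\ell_\infty\simeq G(\phi)\times\R^k$ for every $k$.}

\head{Proof.} Cutting $[0,1]$ into two halves gives $G(\phi)\simeq G(\phi)^2$. Choose disjoint sets $S_j$ with $\PP(S_j)=e^{-j}$ and vectors $x_j$ with $\|x_j\|_{\phi,j}=1$, $j\ge1$. Let $\xi=\sum a_jx_j1_{S_j}$ with $\sup|a_j|=1$. By (3.5), $\|\xi\|_{G(\phi)}\ge1/e$. For $\lambda\in K_p$, (3.1) gives
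$$
\E|(\lambda,\xi)|^p\le\sum_je^{-j}\max(1,j/p)^p\le\sum_je^{-j+j/e}<2 .
$$
Thus $G(\phi)$ contains a copy of $\ell_\infty$, which is complemented because $\ell_\infty$ is injective. It follows that $G(\phi)$ absorbs $\ell_\infty$ and $\R^k$, and that it is isomorphic to one of its closed subspaces of codimension $d$. All such subspaces are isomorphic to one another, and $B(\phi)$ is one of them. $\Box$

\section{Linear transforms. Indecomposable functions.}

Denote by $H(\phi,\psi)$ the linear space of the $m\times d$ matrices $A$ such that $A\xi\in B(\psi)$ for all $\xi\in B(\phi)$. These spaces are compatible with multiplication, and $H(\phi,\phi)$ is a unital algebra.

\head{Lemma 4.1.} {\it The following are equivalent:

(a) $A\in H(\phi,\psi)$;

(b) $\|Ax\|_{\psi,p}\le C\|x\|_{\phi,p}$ for some $C$, all $x$ and all $p\ge1$;

(c) $\phi(A^*\mu)\le\psi(C\mu)$ for some $C$ and all $\mu$.}

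\head{Proof.} Under (a), $A$ maps $G(\phi)$ into $G(\psi)$, boundedly by the closed graph theorem. Then (3.5) gives (b).

Condition (b) says that $A^*K_p(\psi)\subset CK_p(\phi)$. Hence $\phi(A^*\mu/C)\le\psi(\mu)$ whenever $\psi(\mu)\ge1$. On the bounded set $\{\psi\le1\}$ the same inequality holds with a larger $C$, by (1.1). This gives (c), and (c) implies (a) by (1.2). $\Box$

\vspace{2mm}
Thus $\phi\sim\psi$ exactly when some $A\in H(\phi,\psi)$ has an inverse in $H(\psi,\phi)$. The coordinate injections and projections of a direct sum satisfy (c). Therefore $B(\phi\oplus\psi)=B(\phi)\times B(\psi)$, and
$$
\|(x,y)\|_{\phi\oplus\psi,p}\asymp\|x\|_{\phi,p}+\|y\|_{\psi,p}\quad\mbox{uniformly in }p. \eqno(4.1)
$$

\head{Remark 4.1.} It is said in \cite[Section 5]{OS} that every $d\times d$ matrix preserves $B(\phi)$. By (c), this is so precisely under the condition $\vec\Delta_2$ of \cite[Definition 5.1]{OS}: for each $A$ there is $C$ with $\phi(A^*\lambda)\le\phi(C\lambda)$ for all $\lambda$.

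\head{Lemma 4.2.} {\it The function $\phi$ is indecomposable if and only if $H(\phi,\phi)$ contains no idempotent other than $0$ and $I$.}

\head{Proof.} A decomposition supplies such an idempotent. Conversely, given one, change variables so that it becomes a coordinate projection $P$. Convexity and condition (c) for $P$ and $I-P$ give
$$
\phi(\lambda/2,\mu/2)\le\phi(\lambda,0)+\phi(0,\mu)\le\phi(2C\lambda,2C\mu).\qquad\Box
$$

The next lemma is the usual Krull--Schmidt argument.

\head{Lemma 4.3.} {\it Let $\phi\sim\bigoplus_a\theta_a$ and $\psi\sim\bigoplus_b\vartheta_b$, with indecomposable summands. Suppose that $I_d=\sum_jR_jA_j$, a finite sum with $A_j\in H(\phi,\psi)$ and $R_j\in H(\psi,\phi)$. Then each $\theta_a$ is similar to some $\vartheta_b$.}

\head{Proof.} Insert the coordinate injections and projections. The identity of $H(\theta_a,\theta_a)$ becomes a sum of products $RA$ with $A\in H(\theta_a,\vartheta_b)$ and $R\in H(\vartheta_b,\theta_a)$, where $b$ depends on the term. One of these products has nonzero trace, so it is not nilpotent.

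If a matrix is neither nilpotent nor invertible, some polynomial in it is a nontrivial idempotent. By Lemma 4.2 our product $RA$ is therefore invertible. Its inverse is a polynomial in $RA$, so it belongs to $H(\theta_a,\theta_a)$. Now $A(RA)^{-1}R$ is a nonzero idempotent of $H(\vartheta_b,\vartheta_b)$, hence the identity. Thus $A$ has the inverse $(RA)^{-1}R\in H(\vartheta_b,\theta_a)$. $\Box$

\section{Main results. Classification.}

\head{Theorem 5.1.} {\it Let $\phi\in\cY_d$ and $\psi\in\cY_m$.

{\bf A.} The following are equivalent: $\Sigma(\phi)\subset\Sigma(\psi)$; the space $B(\phi)$ is isomorphic to a complemented subspace of $B(\psi)$; it is a coarse retract of $B(\psi)$.

{\bf B.} The following are equivalent: $\Sigma(\phi)=\Sigma(\psi)$; the spaces $B(\phi)$ and $B(\psi)$ are isomorphic; they are uniformly homeomorphic; they are coarsely equivalent.}

\vspace{3mm}
For three functions $\phi,\psi,\chi$ we introduce the space of $l\times d$ matrices
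$$
\cJ={\rm span}\,\{RA:\ A\in H(\phi,\psi),\ R\in H(\psi,\chi)\}.
$$

\head{Theorem 5.2.} {\it Let $\phi\in\cY_d$, $\psi\in\cY_m$, $\chi\in\cY_l$ and $T\in H(\phi,\chi)$. The following are equivalent:

(a) $T\in\cJ$;

(b) the operator $\xi\mapsto T\xi$ from $B(\phi)$ to $B(\chi)$ factors through $B(\psi)$ by bounded linear operators;

(c) there are coarse Lipschitz maps $f:B(\phi)\to B(\psi)$ and $g:B(\psi)\to B(\chi)$ with $\sup_\xi\|g(f(\xi))-T\xi\|_{B(\chi)}<\infty$.}

\vspace{3mm}
A sum of $k$ products factors through $B(\psi)^k\simeq B(\psi)$, so (a) implies (b). Clearly (b) implies (c). The implication from (c) to (a) is proved in Sections 6 and 7.

\head{Proof of Theorem 5.1.} By Lemma 3.3 repeated factors may be deleted, so
$$
B(\phi)\simeq\prod_{\theta\in\Sigma(\phi)}B(\theta).
$$
Hence in both parts each condition implies the next one. If $B(\phi)$ is a coarse retract of $B(\psi)$, apply Theorem 5.2 with $\chi=\phi$ and $T=I_d$. Lemma 4.3 then gives $\Sigma(\phi)\subset\Sigma(\psi)$. For a coarse equivalence this argument works in both directions. $\Box$

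\vspace{3mm}
Two notions from \cite{OS} now acquire an intrinsic meaning. One is the condition $\vec\Delta_2$. The other is that of an {\it absolutely even} function, that is, a function even in each variable separately.

\head{Corollary 5.1.} {\it Let $\phi\in\cY_d$.

(a) $B(\phi)$ is isomorphic to a finite product of spaces $B(\theta_j)$ with $\theta_j\in\cY_1$ if and only if $\phi$ is similar to an absolutely even function.

(b) $B(\phi)$ is isomorphic to a single space $B(\theta)$ with $\theta\in\cY_1$ if and only if $\phi$ satisfies $\vec\Delta_2$.

Both statements remain true for coarse equivalence.}

\head{Proof.} By Theorem 5.1, the first property in (a) means that all summands of $\phi$ are one-dimensional. A direct sum of such functions is absolutely even. Conversely, for an absolutely even function the algebra $H(\phi,\phi)$ contains the diagonal sign matrices, hence the coordinate projections. The function then splits as in Lemma 4.2.

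The first property in (b) means that $\phi\sim\theta\oplus\dots\oplus\theta$, and then $H(\phi,\phi)$ contains every matrix. Conversely, if it contains every matrix, the coordinate projections split $\phi$, and the matrix units show that the summands are similar. $\Box$

\vspace{2mm}
In particular, the function $\tilde\phi$ in (2.1) is absolutely even. So the spaces defined with the maximum over signs are classified by the set of similarity classes of the $d$ functions $t\mapsto\tilde\phi(te_j)$.

\section{Linearization.}

Statement of problem: replace a nonlinear factorization by an average of linear ones whose second factors have integral kernels.

For Lipschitz maps, the passage to an average of linear factorizations is due to Johnson, Maurey and Schechtman \cite{JMS}. We prove the variant that we need. The smoothing in Lemma 6.1 is of the kind used in \cite{Be}, and Lemma 6.2 is a form of local reflexivity.

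In this section $Y=G(\psi)$. An operator from $Y$ to a finite-dimensional space is called a {\it kernel operator} if it is the restriction of a bounded operator on $L_2([0,1];\R^m)$. Its norm is always computed on $Y$.

\head{Lemma 6.1.} {\it For $k\ge1$ and $0<r<1$ there are $\delta=\delta(k,r)>0$ and an integer $k_0(k,r)$ with the following property. Let $h$ map a normed space of dimension at most $k$ into a Banach space, with $\|h(u)-h(v)\|\le L(\|u-v\|+\delta)$. Then there is a $C^1$ map $\tilde h$ such that
$$
\|\tilde h(u)-h(u)\|\le2Lr,\qquad\|\tilde h'(u)\|\le2L\quad\mbox{for all }u,
$$
and the vectors $\tilde h(u)$, $\|u\|\le2$, span a space of dimension at most $k_0(k,r)$.}

\head{Proof.} It suffices to treat dimension exactly $k$. Use the coordinates of an Auerbach basis, so that $\max|u_j|\le\|u\|\le k\max|u_j|$. Let $\delta\le r/2$. Define $h_0(u)$ as the value of $h$ at the point obtained by rounding $u$ down to the lattice $(\delta/k)\mathbb Z^k$. Put $\tilde h=w*h_0$, where $w$ is a fixed smooth probability density supported in $[-r/k,r/k]^k$.

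For $z$ in the support of $w$ we have $\|h_0(u-z)-h(u)\|\le L(r+2\delta)\le2Lr$. This gives the first estimate. Since $\int w''=0$, it also gives $\|\tilde h''\|\le ML$, where $M=M(k,r)>0$ does not depend on $\delta$. Moreover $\|\tilde h(u)-\tilde h(v)\|\le L(\|u-v\|+3\delta)$. By Taylor's formula,
$$
\|\tilde h'(u)\|\le L(1+3\delta/t+Mt/2),\qquad t>0.
$$
Take $t=1/M$ and $\delta=\min(r/2,1/(6M))$. Finally, the values $\tilde h(u)$ with $\|u\|\le2$ involve only lattice points of norm at most $4$. Their number is bounded in terms of $k$ and $r$. $\Box$

\head{Lemma 6.2.} {\it Let $V$ be a finite-dimensional normed space and $k_0$ an integer. There is $k_1=k_1(k_0,V)$ such that every subspace $Z_0\subset Y$ of dimension at most $k_0$ lies in a subspace $Z\subset Y$ of dimension at most $k_1$ with the following property. For each linear $b:Z\to V$ there is a kernel operator $\cR:Y\to V$ with $\cR=b$ on $Z_0$ and $\|\cR\|\le6\|b\|$.}

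\head{Proof.} Choose $v_1^*,\dots,v_s^*$ in the unit ball of $V^*$ with $\max_j|v_j^*(v)|\ge\|v\|/2$ for all $v$. Put
$$
D=\Big\{\sum_{j\le s}y_j\otimes v_j^*:\ \sum_j\|y_j\|_Y\le1\Big\}.
$$
The admissible tuples $(y_j)$ form a bounded closed convex subset of a power of $L_2$. Hence $D$ is weakly compact in the Hilbert space $L_2([0,1];\R^m)\otimes V^*$, and it is the closed unit ball of a norm on $Y\otimes V^*$.

In this norm take a $1/2$-net of the unit sphere of $Z_0\otimes V^*$ with at most $5^{k_0\dim V}$ points. Represent each point as in the definition of $D$. Let $Z$ be the span of $Z_0$ and of all the $y_j$ that occur.

We may assume that $\|b\|=1$ and $b|_{Z_0}\ne0$. Regard $b$ as the functional $y\otimes v^*\mapsto v^*(by)$. Its absolute value is at most $1$ on the net, hence at most $2$ on $D\cap(Z_0\otimes V^*)$. So the affine space $F=\{t\in Z_0\otimes V^*:\ b(t)=3\}$ misses $D$.

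Separate $F$ strictly from $D$ in the Hilbert space. The separating functional is constant on $F$. After normalization it equals $3$ on $F$ and is less than $3$ on $D$. It therefore agrees with $b$ on $Z_0\otimes V^*$. The corresponding kernel operator satisfies $|v_j^*(\cR y)|\le3\|y\|_Y$ for all $j$. $\Box$

\head{Proposition 6.1.} {\it Let $T:U\to V$ be a linear map of finite-dimensional normed spaces. Let $f:U\to Y$ and $g:Y\to V$ be coarse Lipschitz with constants $L>0$ and $c$, and let $\|g(f(u))-Tu\|\le c$ for all $u$. Then $T/(24L^2)$ lies in the closed convex hull of the products $\cR\cA$, where $\cA:U\to Y$ and $\cR:Y\to V$ are linear contractions and $\cR$ is a kernel operator.}

\head{Proof.} Fix $r\in(0,1)$, and put $k_0=k_0(\dim U,r)$ and $k_1=k_1(k_0,V)$. Passing to $\varepsilon f(\cdot/\varepsilon)$ and $\varepsilon g(\cdot/\varepsilon)$ preserves $L$ and $T$ and multiplies $c$ by $\varepsilon$. We may thus assume that
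$$
c\le\min\{r,\ L\delta(\dim U,r),\ L\delta(k_1,r)\}.
$$
Smooth $f$ by Lemma 6.1, and let $Z_0$ be the span of the $\tilde f(u)$ with $\|u\|\le2$. Choose $Z$ by Lemma 6.2, and smooth $g|_Z$ by Lemma 6.1. For $\|u\|\le2$,
$$
\|\tilde g(\tilde f(u))-Tu\|\le(2L+2L^2+2)\,r .
$$
Let $Q$ be a fixed cube inside the unit ball of $U$. Integration along the coordinate lines shows that the mean over $Q$ of the derivative $\tilde g'(\tilde f(u))\tilde f'(u)$ equals $T+O(r)$, with a constant depending only on $Q,U,L$.

For $u\in Q$, the operator $\tilde f'(u)$ has norm at most $2L$ and takes values in $Z_0$. By Lemma 6.2, we may replace $\tilde g'(\tilde f(u))$ by a kernel operator of norm at most $12L$ without changing the product. Now let $r\to0$. $\Box$

\section{Matrix kernels. Proof of the factorization theorem.}

Let $N$ be a power of $2$, and cut $[0,1]$ into equal intervals $I_1,\dots,I_N$. Let $G_N(\phi)\subset G(\phi)$ consist of the vectors that are constant on each $I_i$. An operator from $G_N(\phi)$ to $G_N(\chi)$ is an $N\times N$ array of $l\times d$ matrices. We denote by $\Tr_N$ the average of its $N$ diagonal entries.

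\head{Proposition 7.1.} {\it Let $\gamma_N$ be the supremum of $\dist(\Tr_N(\cR\cA),\cJ)$ over all linear contractions
$$
\cA:G_N(\phi)\to G(\psi),\qquad\cR:G(\psi)\to G_N(\chi),
$$
where $\cR$ is a kernel operator. Then $\gamma_N\to0$ as $N\to\infty$.}

\vspace{3mm}
Such a pair is described by square integrable random matrices $A_i$ and $R_i$:
$$
\cA(x1_{I_i})=A_ix,\qquad\E[1_{I_i}\cR\eta]=\E R_i\eta .
$$
The $i$-th diagonal entry of $\cR\cA$ is $N\,\E R_iA_i$, so
$$
\Tr_N(\cR\cA)=\E\sum_iR_iA_i. \eqno(7.1)
$$
We shall show that small sets contribute little to (7.1), and that $A_i,R_i$ approach $H(\phi,\psi),H(\psi,\chi)$ uniformly in $i$. The comparison of square functions with maximal functions has its origin in the scalar theory \cite{JMST}, \cite{K}.

We write $[a_i]_r=(\sum_{i\le N}|a_i|^r)^{1/r}$ and $[a_i]_\infty=\max_i|a_i|$, for numbers and for matrices. For random $a_i$ these are random variables. The constants $C$ depend only on $\phi,\psi,\chi$. Below $n$ is a power of $2$ with $4\le n\le N$, and
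$$
p=\ln n .
$$
We split $\{1,\dots,N\}$ into $n$ {\it blocks} of equal size. The intervals of one block have total measure $e^{-p}$.

\head{A. Estimates of the kernels.}

\head{Lemma 7.1.} {\it For $x\in\R^d$ and $\mu\in K_q(\psi)$,}
$$
\big|\,[(\mu,A_ix)]_2\,\big|_q\le2\|x\|_{\phi,1}\qquad(q\ge1), \eqno(7.2)
$$
$$
\big|\,[(\mu,A_ix)]_\infty\,\big|_q\le2e\|x\|_{\phi,p}\qquad(q\ge p). \eqno(7.3)
$$

\head{Proof.} By Khintchine's inequality, $(\sum_{i\in J}a_i^2)^{1/2}$ is at most twice the average of $|\sum_{i\in J}\pm a_i|$ over all signs. Apply this pointwise and use Minkowski's inequality. For every set $J$ of indices we obtain
$$
\Big|\Big(\sum_{i\in J}(\mu,A_ix)^2\Big)^{1/2}\Big|_q\le2\,\Big\|x\sum_{i\in J}1_{I_i}\Big\|_{G(\phi)}.
$$
For $J=\{1,\dots,N\}$ this is (7.2). For a block the right side is at most $2\|x\|_{\phi,p}$, by (3.5). Taking the maximum over the $n$ blocks costs a factor $n^{1/q}\le e$ in $L_q$. $\Box$

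\head{Lemma 7.2.} {\it For $\eta\in G(\psi)$ and $y\in\R^m$,}
$$
\E\,[(\lambda,R_i\eta)]_{3/2}\le C|\lambda|\,\|\eta\|_{G(\psi)}\qquad(\lambda\in\R^l), \eqno(7.4)
$$
$$
\E\,[(\lambda,R_iy)]_\infty\le2e\|y\|_{\psi,p}\qquad(\lambda\in K_p(\chi)). \eqno(7.5)
$$

\head{Proof.} Let $q>1$, $1/q+1/q'=1$ and $\lambda\in K_q(\chi)$. Given numbers $a_i$, put $h=\sum a_i1_{I_i}$, and let $\sigma$ be the sign of $\sum a_i(\lambda,R_i\eta)$. Then
$$
\E\Big|\sum_ia_i(\lambda,R_i\eta)\Big|=\E\big[h\cdot(\lambda,\cR(\sigma\eta))\big]
\le\Big(\frac1N\sum_i|a_i|^{q'}\Big)^{1/q'}\|\eta\|_{G(\psi)}. \eqno(7.6)
$$

First take $q=4$, and let the $a_i$ be independent standard symmetric $3/2$-stable variables on another probability space. The mean of the left side is $|a_1|_1\,\E[(\lambda,R_i\eta)]_{3/2}$. The mean of the right side is at most $|a_1|_{4/3}\|\eta\|_{G(\psi)}$, which is finite since $4/3<3/2$. As $K_4(\chi)$ contains a ball, (7.4) follows.

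Next take $q=p$ and normalize $\|y\|_{\psi,p}=1$. For a block $J$ put $M_J=\max_{i\in J}|(\lambda,R_iy)|$. Let $S_J$ be a set of measure $1/n$ on which $M_J$ takes its largest values. Apply (7.6) to $\eta=y1_{S_J}$, with $a_i=\pm1$ on $J$ and $a_i=0$ elsewhere, and average over the signs. By (3.5),
$$
\E M_J1_{S_J}\le n^{-1/p'}=e/n .
$$
Thus $M_J\le e$ outside $S_J$, and $\max_JM_J\le e+\sum_JM_J1_{S_J}$. Taking expectations gives (7.5). $\Box$

\vspace{2mm}
Applying (7.2) and (7.4) entry by entry, we also get
$$
\E[A_i]_2\le C,\qquad\E[R_i]_{3/2}\le C. \eqno(7.7)
$$

\head{B. Small sets.}

\head{Lemma 7.3.} {\it If $\PP(S)\le1/n$ and $|x|\le1$, then}
$$
\Big|\E\,1_S\sum_iR_iA_ix\Big|\le C\|x\|_{\phi,p}^{1/3}. \eqno(7.8)
$$

\head{Proof.} Fix a unit vector $\lambda\in\R^l$. Consider the random $N\times N$ matrix $M$ with entries
$$
M_{ij}=(R_i^*\lambda,A_jx).
$$
Its rank is at most $m$, whatever $N$ is. Let $\|M\|$ be its norm on $\ell_{3/2}^N$. This norm dominates the spectral radius, so $|\tr M|\le m\|M\|$.

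Choosing from a finite $1/2$-net of the unit sphere of $\ell_{3/2}^N$, we find a measurable random vector $u$ with $[u_j]_{3/2}=1$ and $[(Mu)_i]_{3/2}\ge\|M\|/2$. Put
$$
\eta=1_S\sum_ju_jA_jx .
$$
On $S$ we have $(Mu)_i=(\lambda,R_i\eta)$. Therefore (7.4) gives
$$
\E\,1_S|\tr M|\le2m\,\E[(\lambda,R_i\eta)]_{3/2}\le C\|\eta\|_{G(\psi)}.
$$
For $q\ge p$ and $\mu\in K_q(\psi)$ we have, pointwise,
$$
|(\mu,\eta)|\le[(\mu,A_jx)]_3\le[(\mu,A_jx)]_2^{2/3}\,[(\mu,A_jx)]_\infty^{1/3}.
$$
By H\"older's inequality and Lemma 7.1, $|(\mu,\eta)|_q\le C\|x\|_{\phi,p}^{1/3}$. Since $\eta$ vanishes outside $S$, Lemma 3.2 gives the same bound for $\|\eta\|_{G(\psi)}$. Finally, $\tr M=(\lambda,\sum_iR_iA_ix)$. $\Box$

\head{C. Passage to the limit.}

\vspace{2mm}
Now take any sequence of pairs $(\cA,\cR)$ as above with $N\to\infty$; the dependence on $N$ is suppressed. Write
$$
A_i=A_i^0+A_i^\perp,\qquad R_i=R_i^0+R_i^\perp,
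$$
where $A_i^0$ and $R_i^0$ are the pointwise orthogonal projections onto $H(\phi,\psi)$ and $H(\psi,\chi)$ for the Hilbert--Schmidt product $\langle\cdot,\cdot\rangle$.

\head{Lemma 7.4.} {\it $\E[A_i^\perp]_\infty\to0$ and $\E[R_i^\perp]_\infty\to0$.}

\head{Proof.} The seminorms $\rho_N(W)=\E[\langle W,A_i\rangle]_\infty$ on the space of $m\times d$ matrices are uniformly bounded, by (7.7). So every subsequence has a further subsequence converging pointwise to a seminorm $\rho$. By (7.3) with $q=p$,
$$
\rho(\mu x^*)\le2e\|x\|_{\phi,p},\qquad\mu\in K_p(\psi),\quad p=\ln4,\ \ln8,\ \dots
$$
Fix $W$. By the Hahn--Banach theorem there is a matrix $A$ with $\langle W,A\rangle=\rho(W)$ and $|\langle\cdot,A\rangle|\le\rho$. Then $\|Ax\|_{\psi,p}\le2e\|x\|_{\phi,p}$ for the listed values of $p$. By (3.1) this holds for all $p\ge1$ with a larger constant. Thus $A\in H(\phi,\psi)$, by Lemma 4.1.

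It follows that $\rho(W)=0$ whenever $W\perp H(\phi,\psi)$. As the subsequence was arbitrary, $\rho_N(W)\to0$ for all such $W$. Summing over an orthonormal basis of the orthogonal complement gives the first assertion. The second is proved in the same way, with (7.5) in place of (7.3). $\Box$

\head{Proof of Proposition 7.1.} Put
$$
F_N=\sum_i(R_iA_i-R_i^0A_i^0)=\sum_iR_iA_i^\perp+\sum_iR_i^\perp A_i^0 .
$$
Apply H\"older's inequality with the exponents $3/2,3$ to the first sum, and with $2,2$ to the second:
$$
|F_N|\le[R_i]_{3/2}\,[A_i]_2^{2/3}\,[A_i^\perp]_\infty^{1/3}
+[R_i]_{3/2}^{3/4}\,[R_i^\perp]_\infty^{1/4}\,[A_i]_2 .
$$
By (7.7) and Lemma 7.4, $F_N\to0$ in probability.

Fix $n$ and $\varepsilon>0$. For large $N$ the set $S=\{|F_N|>\varepsilon\}$ has measure at most $1/n$. By (7.1),
$$
\Tr_N(\cR\cA)=\E\,1_S\sum_iR_iA_i+\E\,1_{S^c}F_N+\E\,1_{S^c}\sum_iR_i^0A_i^0 .
$$
The last integrand takes values in $\cJ$, so its expectation belongs to $\cJ$. Lemma 7.3 now yields
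$$
\limsup_{N\to\infty}\dist(\Tr_N(\cR\cA),\cJ)\le C\max_{|x|\le1}\|x\|_{\phi,\ln n}^{1/3}+\varepsilon. \eqno(7.9)
$$
By (3.2) the right side can be made arbitrarily small. The sequence of pairs was arbitrary, so $\gamma_N\to0$. $\Box$

\head{End of the proof of Theorem 5.2.} Assume (c). Extend $f$ and $g$ by
$$
\xi\mapsto(f(\xi-\E\xi),\E\xi),\qquad(\eta,x)\mapsto g(\eta)+Tx .
$$
By Lemma 3.3, $B(\psi)\times\R^d\simeq G(\psi)$. We obtain coarse Lipschitz maps $G(\phi)\to G(\psi)\to G(\chi)$, with some constants $L,c$, whose composition is within distance $c$ of $\xi\mapsto T\xi$.

Restrict the first map to $G_N(\phi)$, and follow the second by the conditional expectation onto $G_N(\chi)$. The constants do not change. So Proposition 6.1 applies to the operator $T_N:G_N(\phi)\to G_N(\chi)$, $\xi\mapsto T\xi$. We have $\Tr_NT_N=T$, and the distance to $\cJ$ is a seminorm. Hence
$$
\dist(T,\cJ)\le24L^2\gamma_N\to0 .
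$$
Since $\cJ$ is finite-dimensional, $T\in\cJ$. $\Box$

\section{Examples.}

Statement of problem: exhibit indecomposable functions, and decide when they are similar. It is easiest to prescribe the norms $\|\cdot\|_{\phi,p}$.

\head{Lemma 8.1.} {\it Let $\nu_p$, $p\ge1$, be norms on $\R^d$ such that $\nu_p(x)\to0$ for every $x$, and
$$
\nu_q\le C\nu_p,\qquad p\,\nu_p\le Cq\,\nu_q\qquad(p\le q).
$$
Then there is $\phi\in\cY_d$ with $\|x\|_{\phi,p}\asymp\nu_p(x)$ uniformly in $x$ and $p$.}

\head{Proof.} The dual norms satisfy $\nu_q^*\le C\max(1,q/p)\,\nu_p^*$ for all $p,q\ge1$. Put
$$
\phi(\lambda)=\sqrt{1+|\lambda|^2}-1+\sup_{q\ge1}\,(\nu_q^*(\lambda)-q)_+ .
$$
The supremum vanishes near the origin, and $\min_{|\lambda|=1}\nu_q^*(\lambda)\to\infty$. So $\phi\in\cY_d$.

If $\phi(p\lambda)\le p$, then $\nu_p^*(\lambda)\le2$. If $\nu_p^*(\lambda)\le c$, then $\nu_q^*(p\lambda)\le Cc\max(p,q)$ for all $q$; in particular $|p\lambda|\le C_1cp$. For small $c$, independent of $p$, this gives $\phi(p\lambda)\le p$. Thus $K_p$ is uniformly comparable with the unit ball of $\nu_p^*$. $\Box$

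\head{Example 8.1. Jordan blocks.} Let $Q$ be a square matrix with all eigenvalues in the interval $(0,1)$. The norms $\nu_p(x)=|p^{-Q}x|$ satisfy Lemma 8.1; call the resulting function $\phi_Q$.

{\it The spaces $B(\phi_Q)$ and $B(\phi_{Q'})$ are isomorphic, or coarsely equivalent, if and only if $Q$ and $Q'$ have the same set of Jordan blocks.}

By Lemma 4.1 and (4.1), $\phi_Q$ is similar to the direct sum of the functions attached to the blocks. Consider one block $Q=\alpha I+J$, with $J$ nilpotent. By Lemma 4.1, $A\in H(\phi_Q,\phi_Q)$ exactly when $e^{-tJ}Ae^{tJ}$ is bounded for $t\ge0$. This expression is a polynomial in $t$, so it is bounded exactly when $A$ commutes with $J$, that is, when $A$ is a polynomial in $J$. By Lemma 4.2, $\phi_Q$ is indecomposable.

If two blocks give similar functions, they have the same size, and $p^{-Q'}Ap^Q$ is bounded together with its inverse for some invertible $A$. Taking determinants, we get $\tr Q=\tr Q'$, so the blocks coincide. It remains to apply Theorem 5.1.

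A single block of size $d$ shows that {\it for every $d\ge2$ there is $\phi\in\cY_d$ such that $B(\phi)$ is not a coarse retract of any finite product of spaces $B(\psi_j)$ with $\psi_j\in\cY_{m_j}$, $m_j<d$.} For $d=2$ and $\alpha=1/2$ the norms are $p^{-1/2}|(x_1-x_2\ln p,\,x_2)|$. This is a subgaussian counterpart of the logarithmic twist of \cite{KP}.

\head{Example 8.2. Systems of subspaces.} We use competing rates of growth, an idea applied to three directions of the plane in \cite{CN}. Fix unbounded nonnegative $1$-Lipschitz functions $w_1,\dots,w_k$ on $[0,\infty)$ with disjoint supports. For a system $V=(V_1,\dots,V_k)$ of subspaces of $\R^d$ put
$$
\nu_p(x)=p^{-1/2}\Big(|x|+\sum_{j\le k}w_j(\ln p)\dist(x,V_j)\Big).
$$
When $p$ is replaced by $q$, the bracket changes by a factor of at most $1+k|\ln(q/p)|$. So Lemma 8.1 gives a function $\phi_V$. For two systems, possibly in different dimensions,
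$$
H(\phi_V,\phi_{V'})=\{A:\ AV_j\subset V_j'\ \mbox{ for all }j\}. \eqno(8.1)
$$
Indeed, the inclusions imply $\dist(Ax,V_j')\le|A|\dist(x,V_j)$, and Lemma 4.1 applies. Conversely, let $A\in H(\phi_V,\phi_{V'})$ and $x\in V_j$. Whenever $w_j(\ln p)>0$, the same lemma gives $w_j(\ln p)\dist(Ax,V_j')\le C|x|$. Since $w_j$ is unbounded, $Ax\in V_j'$.

For $t\ne0,1$, take in $\R^2$ the four lines spanned by $e_1$, $e_2$, $e_1+e_2$ and $e_1+te_2$. A matrix preserving the first three is scalar. By (8.1), the resulting functions are indecomposable and pairwise not similar. Thus {\it within this family the cross-ratio $t$ is determined by the coarse geometry of the Banach space.}

\head{Example 8.3. Tuples of matrices.} We use the classical encoding of matrices by subspaces; see \cite{Br}, \cite{GP}. To a tuple $M=(M_1,\dots,M_s)$ of $n\times n$ matrices attach the following subspaces of $\R^n\times\R^n$: the two factors, the diagonal, and the graphs of the $M_j$. Let $\phi_M$ be the function of Example 8.2 with $k=s+3$. By (8.1),
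$$
H(\phi_M,\phi_{M'})=\{S\oplus S:\ SM_j=M_j'S\ \mbox{ for all }j\}.
$$
So indecomposable tuples give indecomposable functions, and similarity of the functions is simultaneous similarity of the tuples. Direct sums correspond to direct sums, by (4.1).

Therefore {\it $B(\phi_M)$ and $B(\phi_{M'})$ are isomorphic, or coarsely equivalent, if and only if the $s$-tuples $M$ and $M'$ have the same indecomposable summands up to simultaneous similarity, multiplicities being ignored.} The classification thus contains that of indecomposable pairs of matrices, the standard wild problem of linear algebra.

One may also take for $M$ the right multiplications by a basis of a finite-dimensional real unital algebra. Their commutant consists of the left multiplications. Hence every such algebra is isomorphic to $H(\phi,\phi)$ for some $\phi$.

\section{Concluding remarks.}

\head{A. Functions of linear growth.}

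\vspace{2mm}
Drop the second condition in (1.1), so that logarithmic moment generating functions of bounded symmetric vectors are admitted too. Put $\beta(\lambda)=\ln\cosh\lambda$. Then $\|x\|_{\beta,p}\asymp|x|$ and $G(\beta)=L_\infty$. {\it Theorem 5.1 holds in this larger class, provided that the class of $\beta$ is added to both $\Sigma(\phi)$ and $\Sigma(\psi)$.}

Superlinearity was used only to let the right side of (7.9) tend to zero. The modified conditions are sufficient because $L_\infty\simeq\ell_\infty$, see \cite{Pe}, and this factor is absorbed by Lemma 3.3.

For necessity let $E_0$ be the kernel of the seminorm $\lim_p\|x\|_{\phi,p}$. By (7.8), the argument of Section 7 remains valid when the $l\times d$ matrices are restricted to $E_0$. For a coarse retract it gives $I_d=T_1+T_2$, with $T_1\in\cJ$ and $T_2=0$ on $E_0$. Then $|T_2x|\le C\|x\|_{\phi,p}$ for all $p$, so the rows of $T_2$ belong to $H(\phi,\beta)$. Every column vector belongs to $H(\beta,\phi)$. Lemma 4.3, applied to $\psi\oplus\beta$, completes the proof.

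\head{B. Embeddings do not distinguish these spaces.}

\vspace{2mm}
By (3.1), an equivalent norm is obtained by keeping in (3.3) only integer $q$ and countable dense subsets of the $K_q$. Each $L_q$ is separable, so $B(\phi)$ embeds in $\ell_\infty$. By Lemma 3.3 it also contains $\ell_\infty$. Thus each of our spaces embeds linearly in every other one, and complementation is essential in Theorem 5.1.

\begin{thebibliography}{99}

\bibitem{AL} Aharoni I., Lindenstrauss J. {\it Uniform equivalence between Banach spaces.} Bull. Amer. Math. Soc. 84 (1978).

\bibitem{ACK} Androulakis G., Cazacu C.D., Kalton N.J. {\it Twisted sums, Fenchel--Orlicz spaces and property (M).} arXiv:math/9607206.

\bibitem{Be} Begun B. {\it A remark on almost extensions of Lipschitz functions.} Israel J. Math. 109 (1999).

\bibitem{Br} Brenner S. {\it Endomorphism algebras of vector spaces with distinguished sets of subspaces.} J. Algebra 6 (1967).

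\bibitem{CK} Casazza P.G., Kalton N.J. {\it Unconditional bases and unconditional finite-dimensional decompositions in Banach spaces.} Israel J. Math. 95 (1996).

\bibitem{CN} Chlebicka I., Nayar P. {\it Essentially fully anisotropic Orlicz functions and uniqueness to measure data problem.} arXiv:2008.02227.

\bibitem{Co} Corr\^ea W.H.G. {\it Complex interpolation of Orlicz sequence spaces and its higher order Rochberg spaces.} arXiv:2105.11238.

\bibitem{GP} Gelfand I.M., Ponomarev V.A. {\it Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space.} Colloq. Math. Soc. J\'anos Bolyai 5 (1972).

\bibitem{HM} Heinrich S., Mankiewicz P. {\it Applications of ultrapowers to the uniform and Lipschitz classification of Banach spaces.} Studia Math. 73 (1982).

\bibitem{JLS} Johnson W.B., Lindenstrauss J., Schechtman G. {\it On the relation between several notions of unconditional structure.} Israel J. Math. 37 (1980).

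\bibitem{JMS} Johnson W.B., Maurey B., Schechtman G. {\it Non-linear factorization of linear operators.} Bull. London Math. Soc. 41 (2009).

\bibitem{JMST} Johnson W.B., Maurey B., Schechtman G., Tzafriri L. {\it Symmetric structures in Banach spaces.} Mem. Amer. Math. Soc., no. 217 (1979).

\bibitem{K} Kalton N.J. {\it Lattice structures on Banach spaces.} Mem. Amer. Math. Soc., no. 493 (1993).

\bibitem{KP} Kalton N.J., Peck N.T. {\it Twisted sums of sequence spaces and the three space problem.} Trans. Amer. Math. Soc. 255 (1979).

\bibitem{KO} Kozachenko Yu.V., Ostrovsky E.I. {\it Banach spaces of random variables of subgaussian type.} Theory Probab. Math. Statist. 32 (1985).

\bibitem{OS} Ostrovsky E., Sirota L. {\it Vector rearrangement invariant Banach spaces of random variables with exponential decreasing tails of distributions.} arXiv:1510.04182.

\bibitem{OS2} Ostrovsky E., Sirota L. {\it Banach spaces characterization of random vectors with exponential decreasing tails of distribution.} arXiv:1601.04766.

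\bibitem{Pe} Pe\l czy\'nski A. {\it On the isomorphism of the spaces $m$ and $M$.} Bull. Acad. Polon. Sci. 6 (1958).

\bibitem{Ri} Ribe M. {\it Existence of separable uniformly homeomorphic nonisomorphic Banach spaces.} Israel J. Math. 48 (1984).

\end{thebibliography}

\end{document}
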